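# Least Median of Squares by Brute Force in Random Order

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Erickson, Har-Peled, and Mount proved that for any fixed $d\ge2$, a slab of minimum height containing $k$ of $n$ given points in $\mathbb{R}^d$ can be computed in $O(n^d\log n)$ time with high probability. We give a short proof of this theorem and of its counterpart for minimum width, in the real RAM model, with no general position assumption. The algorithm asks of each point, in random order, whether it lies on the boundary of a better slab, and uses brute force on the rare occasions when it does. Its only geometric black box is the construction of a planar line arrangement. For minimum height and $d\ge3$, a variant needs nothing but sorting. For minimum height and $d\ge4$, the same variant with line arrangements runs in $O(n^d)$ time with high probability.

**Keywords:** LMS regression, robust statistics, randomized algorithms

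## 1. INTRODUCTION

A single bad observation can ruin a least-squares fit. Rousseeuw's *least median of squares* (LMS) estimator [9] avoids this by minimizing the median of the squared residuals rather than their sum. More generally, given $n$ points $(a_i,b_i)\in\mathbb{R}^{d-1}\times\mathbb{R}$ and an integer $k$, we seek a slope vector $x$ and an intercept $y$ that minimize the $k$th smallest of the numbers $(b_i-\langle a_i,x\rangle-y)^2$.

Geometrically, the best fit runs through the middle of a slab of minimum height containing $k$ of the points. Measuring the slab perpendicular to its boundary instead gives the orthogonal version of the problem.

In the plane, sweep algorithms compute the estimator in $O(n^2\log n)$ time [10] and in $O(n^2)$ time [7]. For any fixed dimension, Erickson, Har-Peled, and Mount [8] achieved $O(n^d\log n)$ time with high probability. They sample from the $O(n^{d+1})$ critical heights, run a binary search on the sample, and then maintain a $d$-dimensional arrangement kinetically across the remaining interval. They also report Chan's observation that his recursive optimization technique [3], applied to cuttings, gives $O(n^d)$ expected time. Bernholt [1] gave a randomized algorithm using $O(n^d)$ time and linear space. See [2] for a review of other methods.

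We reprove the main theorem of [8], the exact algorithm for height, in Section 3.1, and its counterpart for width in Section 3.2. (These are Theorems 3.1 and 3.3 of the conference version. We do not revisit the approximation and hardness results.) The argument rests on one geometric observation: *a slab can be thickened without moving one of its two sides*. Suppose we anchor that side at an input point. Finding the best anchored slab is a brute-force search in $d$ variables. Deciding whether it beats a given slab is the same search in $d-1$ variables, because the thickness can be held fixed. In random order, only $O(\log n)$ of the $n$ anchors are likely to beat all their predecessors, so we can afford to search those in full.

The proof thus needs no description of the critical heights, no binary search, no kinetic data structure, no cuttings, and no data structure for arrangements in more than two dimensions. Section 3.3 uses two anchors to remove the line arrangements when $d\ge3$, or alternatively the logarithmic factor when $d\ge4$.

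The ingredients are not new. Testing subproblems in random order is the elementary observation from which Chan's technique starts [3]. Anchoring, with essentially our decision problem, appears in the minimum-width algorithm of [8], but there each anchor is optimized separately by sampling and sweeping. Bernholt's algorithm is probably the closest relative of ours. As the present author recalls it, it also tests subproblems in random order, with subproblems indexed by tuples of hyperplanes in $\mathbb{R}^{d+1}$; its full text was not available for a detailed comparison. Our contribution is the observation that single anchors sharing one threshold make brute force fast enough.

## 2. NOTATION AND TERMINOLOGY

Throughout, $d\ge2$ is a constant and $1\le k\le n$. We use the real RAM with unit-cost random integers, and with square roots in Section 3.2. Our algorithms are always correct; only their running times are random. *With high probability* means with probability at least $1-n^{-c}$, for any prescribed constant $c$.

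A *slab* is the closed region between two parallel hyperplanes, which may coincide. Its *height* is their separation in the last coordinate direction, which we call *vertical*, and its *width* is their Euclidean distance.

We identify a non-vertical hyperplane with the affine function $h\colon\mathbb{R}^{d-1}\to\mathbb{R}$ whose graph it is. The vertical segment $\{x\}\times[y,y+s]$ lies *over* $x$, and it *stabs* $h$ if $y\le h(x)\le y+s$. The *dual* of a point $(a,b)$ is the non-vertical hyperplane $h(x)=b-\langle a,x\rangle$. Thus the segment stabs the dual of a point exactly when that point lies in the slab
$$\{(a,b)\mid y\le b-\langle a,x\rangle\le y+s\},$$
whose height is $s$. We call a slab *feasible* if it contains at least $k$ input points, and a segment *feasible* if it stabs at least $k$ input hyperplanes.

All linear inequalities are weak. We allow constant inequalities, which hold everywhere or nowhere; every other inequality has a *bounding hyperplane*.

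We use one standard result [4, 6]. *The arrangement of any $N$ lines in the plane can be built in $O(N^2)$ time. In particular, this time suffices to list, for every line, its crossings with the other lines in sorted order.*

## 3. EXACT ALGORITHMS

We begin with two elementary lemmas, neither of which mentions slabs. The first is the random scan from [3], with a classical tail bound.

**Lemma 3.1** *Let $t_1,\dots,t_N\in\mathbb{R}\cup\{\infty\}$ be unknown, and let $t_0\in\mathbb{R}$ be given. Suppose we can test whether $t_i<t$, for any $i$ and any real $t$, in time $A$, and can compute any finite $t_i$ in time $B$. Then for any $r>0$, we can compute $\min\{t_0,\dots,t_N\}$ in $O(NA+rB)$ time with probability at least $1-(N+1)2^{-r}$.*

PROOF: Set $t\leftarrow t_0$. For each $i\ge1$ in random order, test whether $t_i<t$, and if so compute $t_i$ and set $t\leftarrow t_i$.

We compute a value only if it is a *record*, meaning that it is smaller than every value scanned before it. Let $X_N$ be the number of records. Breaking ties in advance cannot decrease $X_N$, so assume the values are distinct. Generate the order by inserting the largest value at a random position in a random order of the rest. This destroys no record, and it creates one exactly when the chosen position is the first. Hence
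$$\mathrm{E}[2^{X_N}]=(1+1/N)\,\mathrm{E}[2^{X_{N-1}}],$$
and so $\mathrm{E}[2^{X_N}]=N+1$. Markov's inequality finishes the proof. □

The second lemma is the brute-force search.

**Lemma 3.2** *Fix $m\ge1$. Given $N$ linear inequalities in $m$ variables and an integer $K$, let $D$ be the set of points that satisfy at least $K$ of them. In $O(N^m\log N)$ time, we can list points of $D$ so that every concave function with a minimum on $D$ attains it at a listed point. In particular, the list is empty only if $D$ is empty. If $m\ge2$, line arrangements reduce the time to $O(N^m)$.*

PROOF: List the origin if it lies in $D$. Then recurse within each bounding hyperplane, by eliminating one variable. When $m=1$, the bounding hyperplanes are points; we sort them, count the satisfied inequalities at each in a linear scan, and list those in $D$. This takes $O(N^m\log N)$ time in all. When the recursion reaches two variables, one line arrangement supplies all $N$ sorted orders in $O(N^2)$ time, which removes the logarithm.

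Now let $z$ minimize a concave function $\varphi$ on $D$, and let $Q\subseteq D$ be the polyhedron defined by the inequalities that $z$ satisfies. If $z$ is interior to $Q$, then $\varphi$ is constant on $Q$ by concavity. We may then move $z$ to the boundary of $Q$, or to the origin if $Q=\mathbb{R}^m$. So some minimizer is the origin or lies on a bounding hyperplane, and correctness follows by induction. □

### 3.1 Minimum Height

**Theorem 3.3** *For any fixed $d\ge2$, a shortest vertical segment stabbing at least $k$ members of a given set $H$ of $n$ non-vertical hyperplanes in $\mathbb{R}^d$ can be computed in $O(n^d\log n)$ time with high probability.*

PROOF: For each *anchor* $h\in H$, let $t_h$ be the minimum length of a feasible segment whose lower endpoint lies on $h$, or $\infty$ if there is none. Any feasible segment can be trimmed from below to the lowest hyperplane that it stabs, so we want $\min_h t_h$.

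The segment of length $s$ that rises from $h$ over $x$ stabs $g$ exactly when
$$g(x)-h(x)\ge0\qquad\text{and}\qquad g(x)-h(x)\le s. \tag{1}$$
As $g$ ranges over $H$, these are $2n$ linear inequalities in $(x,s)$. At least one inequality of each pair holds if $s\ge0$, and at most one holds if $s<0$. So $(x,s)$ describes a feasible segment if and only if it satisfies at least $n+k$ of the inequalities. Such points form a finite union of closed polyhedra on which $s\ge0$, so $s$ attains its minimum if any exist.

*Computing $t_h$.* Apply Lemma 3.2 in the $d$ variables $(x,s)$, and take the listed point with the smallest $s$. This takes $B=O(n^d)$ time.

*Testing $t_h$.* Extending a segment upward keeps it feasible and anchored. Hence $t_h\le s$ if and only if some anchored feasible segment has length *exactly* $s$. For fixed $s$, Lemma 3.2 in the $d-1$ variables $x$ decides this by sorting, in $A=O(n^{d-1}\log n)$ time. To test the strict inequality $t_h<t$, take $s=t-\varepsilon$ with $\varepsilon$ a positive infinitesimal, as in [5]. Since $\varepsilon$ enters only the constant terms of (1), every number that arises has the form $\alpha+\beta\varepsilon$. Comparing these numbers lexicographically reproduces the run for all sufficiently small real $\varepsilon>0$.

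Let $t_0$ be the length of the shortest feasible segment over $x=0$, found by sorting the values $h(0)$. Apply Lemma 3.1 with $N=n$ and $r=(c+1)\log_2(n+1)$, storing the best segment along with its length. With probability at least $1-n^{-c}$, the total time is
$$O(n\cdot n^{d-1}\log n+\log n\cdot n^d)=O(n^d\log n).\qquad\square$$

Duality translates this result back to regression.

**Corollary 3.4** *For any fixed $d\ge2$, a slab of minimum height containing at least $k$ of $n$ given points in $\mathbb{R}^d$, and hence the LMS estimator, can be computed in $O(n^d\log n)$ time with high probability.*

### 3.2 Minimum Width

For width, the test takes place on a sphere. The rest of the argument is unchanged.

**Theorem 3.5** *For any fixed $d\ge2$, a slab of minimum width containing at least $k$ points of a given set $P$ of $n$ points in $\mathbb{R}^d$ can be computed in $O(n^d\log n)$ time with high probability.*

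PROOF: For $q\in P$, let $w_q$ be the minimum width of a feasible slab with $q$ on its boundary, or $\infty$ if there is none. A finite minimum is attained, by compactness of the sphere of directions. By trimming, we want $\min_q w_q$.

The slab of width $s$ that extends from $q$ in the unit direction $u$ contains $p$ exactly when
$$\langle u,p-q\rangle\ge0\qquad\text{and}\qquad\langle u,p-q\rangle\le s. \tag{2}$$
As before, $w_q\le s$ if and only if some unit vector $u$ satisfies at least $n+k$ of these $2n$ inequalities.

*Testing $w_q$.* We look for such a vector on a sphere $U$, initially the unit sphere, by the recursion of Lemma 3.2. Check one arbitrary point of $U$. Then recurse on the intersection of $U$ with each bounding hyperplane that meets $U$ but does not contain it. Each such intersection is either a single point, which we check directly, or a sphere of one lower dimension. When $U$ is a circle, each inequality holds on a closed arc (possibly empty or the whole circle), so we sort the endpoints and scan. The time is $A=O(n^{d-1}\log n)$.

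For correctness, suppose $U$ contains a solution, and let $Q$ be the polyhedron defined by the inequalities that it satisfies. If $U\subseteq Q$, the arbitrary point is a solution. Otherwise, since $U$ is connected, $U\cap Q$ has a boundary point relative to $U$. That point is a solution, and it lies on a bounding hyperplane that does not contain $U$.

To test $w_q<t$, we again take $s=t-\varepsilon$. Each branch now depends on the sign of a constant-size expression built with arithmetic operations and square roots. Clearing denominators and repeatedly squaring reduces this to the signs of $O(1)$ polynomials in $\varepsilon$ of bounded degree. Each of those signs is the sign of the lowest-order nonzero coefficient, if any, so a branch still takes constant time.

*Computing a finite $w_q$.* First run the search above with $s=0$. If it succeeds, it yields a feasible slab of width zero. Otherwise $w_q>0$. Let $D$ be the set of vectors $v\in\mathbb{R}^d$ satisfying at least $n+k$ of the inequalities
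$$\langle v,p-q\rangle\ge0,\qquad\langle v,p-q\rangle\le1\qquad(p\in P).$$
A nonzero $v$ lies in $D$ exactly when the anchored slab with direction $v/\|v\|$ and width $1/\|v\|$ is feasible. So the optimal anchored slab corresponds to a minimizer of the concave function $-\|v\|^2$ on $D$. Lemma 3.2 finds one in $B=O(n^d)$ time.

Starting from any slab that contains $P$, apply Lemma 3.1 as in Theorem 3.3. □

### 3.3 Two Anchors

This section is not needed for the preceding theorems. It shows what is gained by anchoring one endpoint on two hyperplanes at once.

**Theorem 3.6** *For any fixed $d\ge3$, the segment of Theorem 3.3 can be computed without line arrangements in $O(n^d\log n)$ time. For any fixed $d\ge4$, it can be computed with line arrangements in $O(n^d)$ time. Each bound holds with probability at least $1-n^22^{-n}$.*

PROOF: We claim that some optimal segment lies over $x=0$ or has an endpoint on two non-parallel members of $H$. Take an optimal segment over a point $z$. Let $S$ be the set of hyperplanes that it stabs, and let $h$ and $g$ be lowest and highest members of $S$ over $z$. Define
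$$Q=\{x\mid h(x)\le f(x)\le g(x)\text{ for all }f\in S\}.$$
Over every $x\in Q$, the segment from $h$ to $g$ is feasible, so $z$ minimizes $g-h$ on $Q$. As in Lemma 3.2, some minimizer is the origin or makes a non-constant inequality of $Q$ tight. This proves the claim.

Define $t_0$ as in Theorem 3.3. Create one subproblem for each non-parallel pair $\{f,h\}$ and each choice of lower or upper endpoint, for a total of $N\le n^2-1$. The subproblem for a lower endpoint is system (1) with $x$ restricted to the $(d-2)$-flat $f(x)=h(x)$. Upper endpoints are symmetric.

Extending a segment away from its anchored endpoint keeps it feasible and anchored. We can therefore test a subproblem by Lemma 3.2 in $d-2$ variables, and solve it in $d-1$ variables. With sorting alone, $A=O(n^{d-2}\log n)$ and $B=O(n^{d-1}\log n)$. If $d\ge4$, line arrangements remove both logarithms. (The arrangement algorithm branches on polynomials of bounded degree, so it handles $\varepsilon$ as in Theorem 3.5.) Lemma 3.1 with $r=n$ gives both bounds. □
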